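\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,a4wide}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.} }
  {\hfill\rule{0.5em}{1.2ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\begin{document}

\title{A complexity dichotomy for control and state constraints in discretized
state-based \\ parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the distributed control of the heat equation, where the cost is
  the norm of the state in $H^{1,1/2}_{0;0,}(Q)$, subject to any selection of
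  constant lower and upper bounds for the state and for the control which
  admit the zero state. We use the implicit Euler scheme with mass lumping on
  non-obtuse quasi-uniform meshes. The constraints are not regularized, and
  the discrete minimizer is sought up to an arbitrary negative power of the
  number $N$ of unknowns. It turns out that the effort depends on the relative
  orientation of the bounds. If state and control are not bounded from the
  same side, $\varrho^{-1/2}N^{1+o(1)}$ operations of a randomized algorithm
  suffice, for all targets and active sets. This is almost linear for a fixed
  cost parameter $\varrho$, and it covers non-negative controls together with
  an upper bound for the state. In all other cases, and for every
  $\varrho\in[0,1]$, general linear programming reduces to the control
  problem: an almost linear solver in three space dimensions would solve
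  linear programs with $m$ polynomially bounded non-zero coefficients to
  polynomial accuracy in $m^{5/3+o(1)}$ operations. The positive result rests
  on a discrete inf-sup condition for the heat operator in $H^{1,1/2}$, with a
  sharp logarithmic loss, where the Hilbert transformation is replaced by a
  nonlinear map which preserves all nodal signs.
\end{abstract}

\section{Introduction}
Optimal control problems for the heat equation usually come with pointwise
bounds, see, e.g., \cite{Troeltzsch}. In the heating of tissue, for example,
the source can heat but not cool, its power is limited, and the temperature must
stay below a critical value. Hence one has to deal with control and state
constraints at the same time, and one would like to know whether such problems
can still be solved with an effort which is almost proportional to the number
$N$ of space-time degrees of freedom.

For the unconstrained problem, L\"oscher, Reichelt, and Steinbach \cite{LRS}
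obtained such a solver from a state-based formulation. They replace the energy
norm of the control by the equivalent norm
\begin{equation}\label{D norm}
  \| u \|_D^2 := \langle \partial_t u , {\mathcal{H}}_T u \rangle_Q +
  \| \nabla_x u \|^2_{L^2(Q)}
\end{equation}
of the state in $H^{1,1/2}_{0;0,}(Q)$, where ${\mathcal{H}}_T$ is the modified
Hilbert transformation of \cite{SZ}, and they diagonalize its temporal part by
the fast sine transformation. They name the variational inequalities for state
and control constraints as the next step. State constraints are treated in
\cite{LRS2} by a damped semi-smooth Newton method. For state or control
constraints in the elliptic and in an abstract setting, see \cite{GLS,LLSY}.

When both kinds of constraints are present, it is common to penalize the state
constraint and to apply a semi-smooth Newton method \cite{HIK,HK}; see
\cite{AKR} for a recent preconditioner. Interior point methods \cite{NN,PG}
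treat the constraints as they are. Their classical bound of
${\mathcal{O}}(N^{1/2}\log N)$ Newton steps leads to at least $N^{3/2}$
operations, even with an optimal linear solver. Almost linear algorithms are
known for obstacle problems with graph Laplacians and for convex network flows
\cite{CKLPPS,CPW}. But these do not cover simultaneous bounds for a function
and for its image under a differential operator. We are not aware of an almost
linear complexity bound for a parabolic control problem with unregularized
bounds of both kinds, nor of a result which explains its absence.

The main contribution of this paper is a classification of all selections of
the four bounds, see Theorem \ref{Thm main}. We consider constant bounds which
admit the zero state, and the implicit Euler scheme with mass lumping on
non-obtuse meshes. If state and control are not bounded from the same side, the
discrete problem can be solved to polynomial accuracy in
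$\varrho^{-1/2}N^{1+o(1)}$ operations, where $\varrho$ is the cost parameter.
The essential case is a lower bound for the control and an upper bound for the
state, where the factor $N^{o(1)}$ is a power of $\log N$. If state and control
are bounded from the same side, any linear program can be encoded in the target.
An almost linear solver in three space dimensions would then give a
subquadratic algorithm for sparse linear programming. To our knowledge no such
algorithm is available, not even for sparse linear systems; see \cite{CLS,PV}.

The positive result is tied to the norm \eqref{D norm}. In this norm the
multipliers of the two constraints cannot cancel each other, up to a logarithmic
factor. To prove this we need the stability of the heat operator in $H^{1,1/2}$
on an arbitrary set of space-time nodes. The test transformations of
\cite{Kaplan,LR,SZ} are linear and non-local, and they preserve neither signs
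nor supports. Testing with the function itself, as is usual for parabolic
obstacle problems \cite{Christof}, gives no fractional derivative in time.
Instead, for $w\ge0$ we test with $(w-\frac12 b)_+$, where $b$ is a mean of $w$
over the past, and we average over the length of this mean. Such exponential
means go back to Landes \cite{Landes}. The duality between our admissible set
and an obstacle problem is known from least element theory and optimal stopping
\cite{Bertucci,CV}. The arising scalar subproblems are solved by the algorithms
of \cite{CKLPPS,CPW,ST}. For the negative result we follow the pattern of the
reductions in \cite{Itai,KZ,PW}. What is new there is the realization of such a
reduction by the heat stencil with constant bounds.

Both results have limitations. The upper bound is almost linear for fixed
$\varrho$, but it is not uniform in $\varrho$. For the choice
$\varrho=h_t=h_x^2$ of \cite{LRS} it gives the exponents $5/4$ and $6/5$ in two
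and three space dimensions, respectively. The negative result is a reduction,
not an unconditional lower bound. It uses large oscillating targets, and
algebraic tolerances below the discretization error.

The remainder of this paper is structured as follows. In Section
\ref{Sec:Problem} we describe the discrete problem and state the main theorem.
The inf-sup condition is proved in Section \ref{Sec:Stability}, and it is used
in Section \ref{Sec:Solver} to construct and analyze the solver. Section
\ref{Sec:LP} contains the reduction from linear programming, and we conclude in
Section \ref{Sec:Conclusions}.

\section{A parabolic distributed optimal control problem with box constraints}
\label{Sec:Problem}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded polyhedral Lipschitz domain, and
$Q:=\Omega\times(0,T)$. The transformation ${\mathcal{H}}_T$ in \eqref{D norm}
maps $\sin\lambda_jt$ to $\cos\lambda_jt$, where
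$\lambda_j:=(\frac\pi2+j\pi)/T$, $j\ge0$. For a target $\overline{u}\in L^2(Q)$
we consider the minimization of
\[
  \frac12\,\|u-\overline{u}\|^2_{L^2(Q)}+\frac12\,\varrho\,\|u\|_D^2
\]
over all states $u$ with zero initial and Dirichlet boundary conditions which
satisfy
\[
  u_-\le u\le u_+,\qquad z_-\le z:=\partial_tu-\Delta_xu\le z_+
  \quad\mbox{in } Q.
\]
The bounds are constants $u_-,z_-\in[-\infty,0]$ and $u_+,z_+\in[0,\infty]$. The
selection of those bounds which are finite is called the \emph{pattern} of the
problem. A pattern is \emph{aligned} if it contains $\{u_+,z_+\}$ or
$\{u_-,z_-\}$. Every other pattern is a subset of one of
\begin{equation}\label{patterns}
  \{u_-,u_+\},\qquad\{z_-,z_+\},\qquad\{u_+,z_-\},\qquad\{u_-,z_+\}.
\end{equation}
As in \cite{LRS} we use the tensor-product space
$X_h=W_{h_x}\otimes V_{h_t}$ of continuous piecewise linear functions in space
and time. The temporal mesh is uniform with $N_t$ elements of size
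$h_t\ge h_x^2$, and the functions in $V_{h_t}$ vanish at $t=0$. The space
$W_{h_x}=\mbox{span}\{\psi_i\}_{i=1}^{M_x}\subset H^1_0(\Omega)$ is defined on a
shape-regular and globally quasi-uniform simplicial mesh without obtuse dihedral
angles. We identify $v\in X_h$ with its $N:=N_tM_x$ nodal values $v_i^k$,
$k=1,\ldots,N_t$, and we put $v^k:=0$ for all other $k\in\Z$. With
$\omega_i:=\int_\Omega\psi_i\,dx$ we define the lumped inner products
\[
  (v^k,w^k):=\sum_i\omega_i\,v_i^kw_i^k,\qquad
  \langle v,w\rangle:=h_t\sum_k(v^k,w^k).
\]
Their norms $|\cdot|$ and $\|\cdot\|$ are equivalent to those of $L^2(\Omega)$
and $L^2(Q)$. All adjoints refer to $\langle\cdot,\cdot\rangle$. Generic
constants, including those in $\simeq$, depend only on $\Omega$, $T$, and the
mesh regularity. In complexity statements they may also depend on the accuracy
exponent $C$ introduced below.

The discrete Laplacian $L$ is the self-adjoint operator with
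\begin{equation}\label{Def L}
  (Lv^k,v^k):=\|\nabla_xv^k\|^2_{L^2(\Omega)}
  =\sum_{\{i,j\}}a_{ij}\,(v^k_i-v^k_j)^2,\qquad a_{ij}\ge0.
\end{equation}
The sum is over all edges of the mesh, with zero values at boundary nodes, and
$a_{ij}\ge0$ is due to the angle condition. We write
$|v|_L^2:=\langle Lv,v\rangle$. The control which belongs to $u\in X_h$ is
$z=Bu$, where, for $k=1,\ldots,N_t$,
\[
  (Bu)^k:=\frac{u^k-u^{k-1}}{h_t}+Lu^k,\qquad
  (B^*p)^k=\frac{p^k-p^{k+1}}{h_t}+Lp^k.
\]
The matrix $B$ has non-positive off-diagonal entries and non-negative row sums.
It is block triangular with strictly diagonally dominant diagonal blocks. Hence
$B$ and all its principal submatrices have non-negative inverses.

Let $U$ and $Z$ be the boxes of all nodal vectors with entries between $u_-$ and
$u_+$, and between $z_-$ and $z_+$, respectively. The discrete problem is to
find
\begin{equation}\label{discrete problem}
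  u_\varrho:=\argmin_{u\in\cK}\Big[\frac12\langle Ku,u\rangle-
  \langle f,u\rangle\Big],\qquad \cK:=\{u\in U: Bu\in Z\},
\end{equation}
where $K=K^*$ and $f$ are given by
$\langle Ku,u\rangle:=\|u\|^2_{L^2(Q)}+\varrho\|u\|_D^2$ and
$\langle f,u\rangle:=\langle\overline{u},u\rangle_{L^2(Q)}$. Every vector $f$
results from some target, and we regard $f$ as the input. By
\cite[Section 4]{LRS}, with precomputed eigenvalues, $K$ can be applied in
${\mathcal{O}}(N\log N)$ operations.

We say that \eqref{discrete problem} is \emph{solved with effort} $W$ if, for
every fixed $C>0$, a possibly randomized algorithm with ${\mathcal{O}}(W)$
arithmetic operations returns, with high probability, a vector $u$ such that
\begin{equation}\label{accuracy}
  \|u-u_\varrho\|\le N^{-C}\,\|f\|.
\end{equation}
Since $C$ is arbitrary, this also covers the maximum norm error of state and
control. For comparison we use the following form of linear programming, with
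any fixed $C'>0$.
\begin{itemize}
\item[(LP)] Let $A$ and $b$ be an integer matrix and vector with at most $m$
  rows, columns, and non-zero entries, all of modulus at most $m^{C'}$. Given
  that $Ay\le b$ has a solution with $0\le y\le1$, find $y$ with $0\le y\le1$
  and $Ay\le b+m^{-C'}$.
\end{itemize}

\begin{theorem}\label{Thm main}
  For the discretization described above the following statements hold.
  \begin{itemize}
  \item[(i)] Let the pattern be non-aligned, and $h_x^2\le\varrho\le1$. Then
    \eqref{discrete problem} can be solved with effort
    $\varrho^{-1/2}N^{1+o(1)}$. For subsets of $\{u_+,z_-\}$ and of
    $\{u_-,z_+\}$ the effort is $\varrho^{-1/2}N(\log N)^{{\mathcal{O}}(1)}$.
    These bounds are uniform in the target and in the values of $u_\pm$ and
    $z_\pm$.
  \item[(ii)] Let the pattern be aligned. Consider $Q=(0,1)^{n+1}$, uniform Kuhn
    triangulations, $h_t=h_x^2$, and any $\varrho\in[0,1]$, which may depend on
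    $h_x$. There are values of the bounds, independent of the mesh, with the
    following property. If \eqref{discrete problem} can be solved for all
    targets with effort $N^{\alpha+o(1)}$, $\alpha\ge1$, then {\rm(LP)} can be
    solved in $m^{\alpha(1+2/n)+o(1)}$ operations.
  \end{itemize}
\end{theorem}

\section{Sign preserving stability in anisotropic Sobolev spaces}
\label{Sec:Stability}
We first replace \eqref{D norm} by a sum of squared differences. In what
follows, $s$ and $r$ run through the powers $1,2,4,\ldots$ of two. We define
self-adjoint positive definite operators $G$, $G'$, and $E$ by
\begin{align*}
  \|v\|_G^2&=\langle Gv,v\rangle:=|v|_L^2+\sum_s\frac1{2s}
             \sum_{k=1}^{N_t}|v^k-v^{k-s}|^2,\\
  \|v\|_{G'}^2&=\langle G'v,v\rangle:=|v|_L^2+\sum_s\frac1{2s}
                \sum_{k=1}^{N_t}|v^k-v^{k+s}|^2,\\
  \|v\|_E^2&=\langle Ev,v\rangle:=|v|_L^2+\sum_se_s(v),\qquad
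             e_s(v):=\frac1{2s}\sum_{k\in\Z}|v^k-v^{k-s}|^2.
\end{align*}
These norms correspond to a zero condition at the initial time, at the final
time, and at both. Obviously, $\|v\|_G\le\|v\|_E$ and $\|v\|_{G'}\le\|v\|_E$.

\begin{lemma}\label{Lemma norms}
  For all $v,p\in X_h$ there hold $\|v\|_G\simeq\|v\|_D$, and
  \begin{equation}\label{B bounded}
    \langle Bv,p\rangle\le\|v\|_G\,\|p\|_{G'},\qquad\mbox{i.e.,}\qquad
    \|B^*p\|_{G^{-1}}\le\|p\|_{G'}.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $(\tau_jv)^k:=v^{k-j}$, $k=1,\ldots,N_t$, $j\ge0$. These shifts are
  contractions with $\tau_j\tau_{j'}=\tau_{j+j'}$. Summing the identity
  $\frac1{2s}(I-\tau_s)^2=\frac1s(I-\tau_s)-\frac1{2s}(I-\tau_{2s})$ over $s$
  gives $I-\tau_1$ on the right. Therefore,
  \[
    \langle Bv,p\rangle=\langle Lv,p\rangle+\sum_s\frac1{2sh_t}
    \langle(I-\tau_s)v,(I-\tau_s^*)p\rangle,
  \]
  and \eqref{B bounded} follows from the Cauchy--Schwarz inequality.

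  For the norm equivalence we note that
  $|v|_L\simeq\|\nabla_xv\|_{L^2(Q)}$, so that only the temporal part remains.
  Write $v=\sum_jv_j\sin\lambda_jt$, and minimize over all
  $w\in H^1(0,T;L^2(\Omega))$ with $w(0)=0$ to define
  \[
    \kappa(\eta)^2:=\min_w\Big[\|v-w\|^2_{L^2(Q)}+
    \eta^2\|\partial_tw\|^2_{L^2(Q)}\Big]=\frac T2\sum_j
    \frac{\eta^2\lambda_j^2}{1+\eta^2\lambda_j^2}\,\|v_j\|^2_{L^2(\Omega)}.
  \]
  Summation over $\eta=2^\ell h_t$, $\ell\in\Z$, gives
  \[
    \sum_\eta\eta^{-1}\kappa(\eta)^2\simeq\frac T2\sum_j\lambda_j
    \|v_j\|^2_{L^2(\Omega)}=\langle\partial_tv,{\mathcal{H}}_Tv\rangle_Q .
  \]
  With $d_s:=\|v-\tau_sv\|$ we have to compare this sum with
  $\sum_sd_s^2/(sh_t)$. For any $w$ as above, and after extension by zero to
  $t<0$,
  \[
    d_s\simeq\|v-v(\cdot-sh_t)\|_{L^2(Q)}\le2\,\|v-w\|_{L^2(Q)}+
    sh_t\,\|\partial_tw\|_{L^2(Q)}.
  \]
  Hence $d_s\le c\,\kappa(sh_t)$, which is one direction. Conversely, for
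  $\eta<h_t$ the choice $w=v$ gives $\kappa(\eta)\le c\,\eta\,d_1/h_t$, and
  these terms add up to at most $c\,d_1^2/h_t$. For $\eta=sh_t$ we choose
  \[
    w:=\frac1s\sum_{j=0}^{s-1}\tau_jv=\prod_{r<s}\frac{I+\tau_r}2\,v .
  \]
  Then $\|v-w\|\le\sum_{r<s}d_r$ and $w-\tau_1w=(v-\tau_sv)/s$, and so
  \[
    s^{-1/2}\kappa(sh_t)\le c\sum_{r\le s}(r/s)^{1/2}\,r^{-1/2}d_r .
  \]
  Young's inequality for convolutions concludes the proof.
\end{proof}

\noindent
The next result is the key to our analysis. Let
$J:=1+\lceil\log_2N_t\rceil$.

\begin{theorem}\label{Thm infsup}
  For every $w\in X_h$ there exists a test function $\phi\in X_h$ with nodal
  values $\phi_i^k=\vartheta_i^kw_i^k$,
  $\frac18\le\vartheta_i^k\le\frac98$, such that
  \begin{equation}\label{infsup}
    \langle Bw,\phi\rangle\ge\frac1{288\,J}\,\|w\|_E\,\|\phi\|_E.
  \end{equation}
  The same statement holds for $B^*$.
\end{theorem}

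\begin{proof}
  We first assume $w\ge0$. For fixed $s$ we define the mean $b\ge0$ and the
  function $\phi_s$ by
  \[
    b^k:=0\;\;(k\le1),\qquad b^{k+1}:=b^k+\frac1s\,(w^k-b^k),\qquad
    \phi_s:=\Big(w-\frac12\,b\Big)_+,
  \]
  where the positive part is taken at each node. Then $0\le\phi_s\le w$, and in
  particular $\phi_s\in X_h$. The norms $|\cdot|_L$ and $\|\cdot\|_E$ are
  defined for all square summable sequences over $\Z$. They are shift invariant,
  and by \eqref{Def L} they do not increase when positive parts are taken. Since
  $b$ is a convex combination of shifts of $w$, we conclude
  \begin{equation}\label{phi bounded}
    |b|_L\le|w|_L,\qquad\|\phi_s\|_E\le\frac32\,\|w\|_E.
  \end{equation}
  To estimate the time derivative we use the function
  \[
    F(x,y):=\frac12\Big(x-\frac y2\Big)_+^2+\frac18\,y^2 .
  \]
  It is convex in $x$ with $\partial_xF=(x-\frac y2)_+$. It is strongly convex
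  in $y$ with modulus $\frac14$, and $\partial_yF(x,x)=0$ for $x\ge0$. Hence,
  for $x\ge0$,
  \[
    F(x,y)-F\Big(x,y+\frac{x-y}s\Big)\ge\frac1s\,\big[F(x,y)-F(x,x)\big]
    \ge\frac1{8s}\,(x-y)^2 .
  \]
  At a fixed spatial node, whose index we omit, and with sums over $k\in\Z$,
  this gives
  \begin{align*}
    \sum_k(w^k-w^{k-1})\,\phi_s^k
    &\ge\sum_k\big[F(w^k,b^k)-F(w^{k-1},b^k)\big]\\
    &=\sum_k\big[F(w^k,b^k)-F(w^k,b^{k+1})\big]
      \ge\frac1{8s}\sum_k(w^k-b^k)^2 .
  \end{align*}
  Moreover,
  \[
    w^k-w^{k-s}=(w^k-b^k)-(w^{k-s}-b^{k-s})+
    \frac1s\sum_{j=1}^s(w^{k-j}-b^{k-j}),
  \]
  and therefore $\sum_k(w^k-w^{k-s})^2\le9\sum_k(w^k-b^k)^2$.

  For the spatial part we use $\langle Ly,y_+\rangle\ge|y_+|_L^2$, which follows
  from \eqref{Def L}, with $y=w-\frac12b$. Together with \eqref{phi bounded},
  \[
    \langle Lw,\phi_s\rangle\ge|\phi_s|_L^2-\frac12\,|w|_L\,|\phi_s|_L
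    \ge-\frac1{16}\,|w|_L^2 .
  \]
  Adding both parts we obtain
  \begin{equation}\label{one scale}
    \langle Bw,\phi_s\rangle\ge\frac1{36}\,e_s(w)-\frac1{16}\,|w|_L^2 .
  \end{equation}
  Now let $S:=2^{J-1}\ge N_t$, and
  \[
    \Phi(w):=\frac18\,w+\frac1J\sum_{s\le S}\phi_s,\qquad\mbox{so that}\qquad
    \frac18\,w\le\Phi(w)\le\frac98\,w .
  \]
  For $s\ge S$ we have $e_s(w)=s^{-1}\sum_k|w^k|^2$, and thus
  $\sum_{s>S}e_s(w)=e_S(w)$. From $\langle Bw,w\rangle\ge|w|_L^2$,
  \eqref{one scale}, and \eqref{phi bounded} we therefore find
  \begin{equation}\label{positive case}
    \langle Bw,\Phi(w)\rangle\ge\frac1{72\,J}\,\|w\|_E^2,\qquad
    \|\Phi(w)\|_E\le2\,\|w\|_E .
  \end{equation}
  For a general $w=w_+-w_-$ we choose $\phi:=\Phi(w_+)-\Phi(w_-)$. The
  non-negative vectors $w_\pm$ and $\Phi(w_\mp)$ have disjoint supports, and the
  off-diagonal entries of $B$ are non-positive. Hence
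  $\langle Bw_\pm,\Phi(w_\mp)\rangle\le0$. With
  $\Sigma:=\|w_+\|_E+\|w_-\|_E$, \eqref{positive case} now gives
  \[
    \langle Bw,\phi\rangle\ge\frac{\Sigma^2}{144\,J},\qquad
    \|w\|_E\le\Sigma,\qquad\|\phi\|_E\le2\,\Sigma,
  \]
  and \eqref{infsup} follows. The time reversal $k\mapsto N_t+1-k$ turns $B$
  into $B^*$, and it leaves $\|\cdot\|_E$ invariant.
\end{proof}

\begin{remark}
  Since $\phi$ and $w$ vanish at the same nodes, \eqref{infsup} holds for the
  restriction of $B$ to any set of space-time nodes. The factor $1/J$ is sharp,
  even without any condition on $\phi$. Indeed, the terms with $s\ge k$ show
  that $\|v\|_E^2\ge\sum_{k\ge1}|v^k|^2/(2k)$. Let $\psi$ be a normalized first
  eigenvector of $L$, $N_t\ge4$, and $w^k:=\min\{\ln k,\ln(N_t/k)\}\,\psi$. Then
  $\|w\|_E^2\ge c\,J^3$. On the other hand, $|w^k-w^{k-1}|\le2/k$ and
  $|w|_L\le c$ imply $\langle Bw,\phi\rangle\le c\,J^{1/2}\|\phi\|_E$ for all
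  $\phi\in X_h$.
\end{remark}

\section{Solution strategies for non-aligned bounds}\label{Sec:Solver}
In this section the pattern is one of the four in \eqref{patterns}. Then $\cK$
is bounded; for example, $B^{-1}z_-\le u\le u_+$ holds in the third case. We
denote by $\sigma_\cK(g):=\sup_{u\in\cK}\langle g,u\rangle$ the support function
of $\cK$, and similarly for $U$ and $Z$. For all $\mu$ and $\nu$ we have
\begin{equation}\label{weak duality}
  \sigma_\cK(\mu+B^*\nu)\le\sigma_U(\mu)+\sigma_Z(\nu).
\end{equation}
We first show that any multiplier for $\cK$ splits in a stable way into
multipliers for the state and for the control.

\begin{lemma}\label{Lemma splitting}
  There is a map $g\mapsto(\mu,\nu)$, defined for all $g\in X_h$, such that
  \begin{equation}\label{splitting}
    g=\mu+B^*\nu,\qquad\sigma_\cK(g)=\sigma_U(\mu)+\sigma_Z(\nu),
  \end{equation}
  and such that the images of any two vectors $g$ and $\widetilde g$ satisfy
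  \begin{equation}\label{stable splitting}
    \max\big\{\|\mu-\widetilde\mu\|_{G^{-1}},\,
    \|\nu-\widetilde\nu\|_{G'}\big\}
    \le289\,J\,\|g-\widetilde g\|_{G^{-1}} .
  \end{equation}
\end{lemma}

\begin{proof}
  For $\{u_-,u_+\}$ we take $(\mu,\nu)=(g,0)$, and for $\{z_-,z_+\}$ we take
  $(0,(B^*)^{-1}g)$. The pattern $\{u_-,z_+\}$ results from $\{u_+,z_-\}$ by a
  change of sign. For $\{u_+,z_-\}$ we solve the backward obstacle problem
  \begin{equation}\label{obstacle}
    \nu\le0,\qquad\mu:=g-B^*\nu\ge0,\qquad\mu\,\nu=0\quad\mbox{at all nodes}.
  \end{equation}
  Its solution is obtained, for $k=N_t,\ldots,1$, from
  \begin{equation}\label{sweep}
    \nu^k=\argmin_{p\le0}\Big[\frac1{2h_t}\,|p-\nu^{k+1}|^2+
    \frac12\,(Lp,p)-(g^k,p)\Big].
  \end{equation}
  To verify \eqref{splitting}, let $\mathcal{A}$ be the set of nodes where
  $\nu<0$. We regard the bounds as constant nodal vectors, and note that
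  $q:=Bu_+-z_-\ge0$. Let $v$ solve $Bv=q$ on $\mathcal{A}$, with $v=0$ outside
  of $\mathcal{A}$. Then $v\ge0$, since principal submatrices of $B$ have
  non-negative inverses. Outside of $\mathcal{A}$ we conclude $Bv\le0\le q$.
  Hence $u:=u_+-v$ belongs to $\cK$. As $u=u_+$ where $\mu\ne0$, and $Bu=z_-$
  where $\nu\ne0$, we have
  \[
    \sigma_\cK(g)\ge\langle g,u\rangle=\langle\mu,u_+\rangle+
    \langle\nu,z_-\rangle=\sigma_U(\mu)+\sigma_Z(\nu).
  \]
  Together with \eqref{weak duality} this is \eqref{splitting}.

  For all four patterns, $(\mu-\widetilde\mu)(\nu-\widetilde\nu)\ge0$ holds at
  every node. For the first two this product is zero, and for \eqref{obstacle}
  it equals $-\mu\widetilde\nu-\widetilde\mu\nu$. We apply Theorem
  \ref{Thm infsup} to $B^*$ and $w:=\nu-\widetilde\nu$. Since $\phi$ has the
  signs of $w$, we have $\langle\mu-\widetilde\mu,\phi\rangle\ge0$, and so
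  \[
    \frac1{288\,J}\,\|w\|_E\,\|\phi\|_E\le\langle B^*w,\phi\rangle\le
    \langle g-\widetilde g,\phi\rangle\le
    \|g-\widetilde g\|_{G^{-1}}\|\phi\|_E .
  \]
  This gives $\|w\|_{G'}\le288\,J\,\|g-\widetilde g\|_{G^{-1}}$. The estimate
  for $\mu-\widetilde\mu=g-\widetilde g-B^*w$ then follows from
  \eqref{B bounded}.
\end{proof}

\noindent
Next we compute the projection $\Pi y$ of a given $y\in X_h$ onto $\cK$ with
respect to $\|\cdot\|_G$. Let $g_*$ be the minimizer of the dual functional
\[
  \cE(g):=\frac12\,\|Gy-g\|^2_{G^{-1}}+\sigma_\cK(g).
\]
Its optimality condition states that $g_*$ is normal to $\cK$ at
$y-G^{-1}g_*$, i.e., $\Pi y=y-G^{-1}g_*$. By strong convexity,
\begin{equation}\label{strong convexity}
  \frac12\,\|y-G^{-1}g-\Pi y\|_G^2=\frac12\,\|g-g_*\|^2_{G^{-1}}
  \le\cE(g)-\cE(g_*).
\end{equation}
One step $g\mapsto g^+$ of our iteration reads as follows. We split $g$ into
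$(\mu,\nu)$ as in Lemma \ref{Lemma splitting}, we put $u:=y-G^{-1}g$, and we
solve the two independent problems
\begin{align}
  \mu^+&:=\argmin_{\mu'}\Big[\|\mu'-\mu\|^2_{G^{-1}}-\langle u,\mu'\rangle+
         \sigma_U(\mu')\Big],\label{mu step}\\
  \nu^+&:=\argmin_{\nu'}\Big[\|\nu'-\nu\|^2_{G'}-\langle Bu,\nu'\rangle+
         \sigma_Z(\nu')\Big].\label{nu step}
\end{align}
The new iterate is $g^+:=\mu^++B^*\nu^+$. A comparison of the optimality
conditions shows that \eqref{mu step} is realized by
\begin{equation}\label{mu step primal}
  v:=\argmin_{v'\in U}\Big[\frac14\,\|v'-u\|_G^2-\langle\mu,v'\rangle\Big],
  \qquad\mu^+=\mu+\frac12\,G(u-v).
\end{equation}

\begin{lemma}\label{Lemma inner}
  For all $y$ and $g$ there holds, with $\theta:=(578\,J)^{-2}$,
  \[
    \cE(g^+)-\cE(g_*)\le(1-\theta)\,\big[\cE(g)-\cE(g_*)\big].
  \]
\end{lemma}

\begin{proof}
  For $g'=\mu'+B^*\nu'$ we expand the square in $\cE(g')$, and we use
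  \eqref{B bounded} and \eqref{weak duality} to obtain
  \[
    \cE(g')\le\frac12\|u\|_G^2-\langle u,g'-g\rangle+
    \|\mu'-\mu\|^2_{G^{-1}}+\|\nu'-\nu\|^2_{G'}+\sigma_U(\mu')+\sigma_Z(\nu').
  \]
  The right hand side is minimized by $(\mu^+,\nu^+)$. Hence its value at any
  other pair is an upper bound for $\cE(g^+)$. We choose
  $(1-\theta)(\mu,\nu)+\theta(\mu_*,\nu_*)$, where $(\mu_*,\nu_*)$ is the
  splitting of $g_*$. With $d:=\|g_*-g\|_{G^{-1}}$, convexity and Lemma
  \ref{Lemma splitting} give
  \begin{align*}
    \cE(g^+)&\le\cE(g)+\theta\,\big[\sigma_\cK(g_*)-\sigma_\cK(g)-
              \langle u,g_*-g\rangle\big]+2\,(289\,J)^2\,\theta^2d^2\\
            &=\cE(g)+\theta\,\Big[\cE(g_*)-\cE(g)-\frac12\,d^2\Big]+
              \frac12\,\theta\,d^2 ,
  \end{align*}
  which is the assertion.
\end{proof}

\noindent
To pass from $G$ to $K$ we use the Peaceman--Rachford iteration \cite{LM},
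\begin{equation}\label{PR}
  x:=2\,\Pi y-y,\qquad y^+:=2\,(K+\gamma G)^{-1}(\gamma Gx+f)-x,\qquad
  \gamma:=\varrho^{1/2}.
\end{equation}

\begin{lemma}\label{Lemma outer}
  For $0<\varrho\le1$ the map $y\mapsto y^+$ is a contraction in $\|\cdot\|_G$
  with factor $1-c\,\varrho^{1/2}$, $c>0$. Its fixed point is
  $y_*=u_\varrho+(\gamma G)^{-1}(f-Ku_\varrho)$, and $\Pi y_*=u_\varrho$.
\end{lemma}

\begin{proof}
  The reflection $2\Pi-I$ is non-expansive. By Lemma \ref{Lemma norms} and
  Friedrichs' inequality, the eigenvalues $\lambda$ of $G^{-1}K$ lie in
  $[c_1\varrho,c_2]$. The linear part of $x\mapsto y^+$ is self-adjoint in the
  inner product induced by $G$, and its eigenvalues
  $(\gamma-\lambda)/(\gamma+\lambda)$ have modulus at most $1-c\,\varrho^{1/2}$.
  Since $f-Ku_\varrho$ is normal to $\cK$ at $u_\varrho$, we have
  $\Pi y_*=u_\varrho$. Inserting this into \eqref{PR} gives $y_*^+=y_*$.
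\end{proof}

\noindent
The subproblems \eqref{sweep}, \eqref{nu step}, and \eqref{mu step primal} are
all of the form
\begin{equation}\label{scalar problem}
  \min_x\Big[\frac12\,x^\top Hx+d^\top x+\sum_{i\ge1}\varphi_i(x_i)\Big],\qquad
  x^\top Hx=\sum_{e=\{i,j\}}c_e\,(x_i-x_j)^2,\quad x_0=0.
\end{equation}
Here, $c_e>0$ are the weights of a connected graph with $n_e$ edges, and
$\varphi_i$ is the indicator function or the support function of an interval.
The vertex $0$ collects all boundary nodes and all nodes outside of the time
interval. For $G$ and $G'$ the terms with $s\ge N_t$ add up to one edge per
node, so that $n_e={\mathcal{O}}(NJ)$. For \eqref{sweep} we have
$n_e={\mathcal{O}}(M_x)$.

We use the following published algorithms. They are randomized, and we state
them for data which are bounded by a power of $n_e$, and for an error
$n_e^{-C}$ in the objective, where $C$ is arbitrary but fixed.
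\begin{itemize}
\item[(a)] \cite{ST}: Problem \eqref{scalar problem} with $\varphi_i=0$, i.e., a
  symmetric diagonally dominant linear system, is solved in
  $n_e(\log n_e)^{{\mathcal{O}}(1)}$ operations.
\item[(b)] \cite[Theorem 1.1]{CPW}: The minimization of
  $\frac12\sum_ec_e(x_i-x_j)^2+\sum_{i\ge0}d_ix_i$ subject to $x_i\ge0$ for all
  $i\ge0$, where $\sum_{i\ge0}d_i\ge0$, needs
  $n_e(\log n_e)^{{\mathcal{O}}(1)}$ operations.
\item[(c)] \cite[Section 10]{CKLPPS}: A flow of minimal cost with prescribed
  demands, capacities, and linear or convex quadratic edge costs is computed in
  $n_e^{1+o(1)}$ operations.
\end{itemize}

\begin{lemma}\label{Lemma scalar}
  Let $H$, $H^{-1}$, $d$, and all finite interval ends be bounded by a power of
  $n_e$. For every fixed $C$, the minimizer of \eqref{scalar problem} can be
  computed up to $n_e^{-C}$ in $n_e^{1+o(1)}$ operations, with high probability.
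  If all $\varphi_i$ are linear on half-lines of the same orientation, and
  infinite elsewhere, $n_e(\log n_e)^{{\mathcal{O}}(1)}$ operations suffice.
\end{lemma}

\begin{proof}
  By strong convexity we may round the data to ${\mathcal{O}}(\log n_e)$ digits,
  and an error in the objective bounds the squared error of the minimizer up to
  a power of $n_e$.

  In the case of half-lines, a shift and a change of sign give the constraint
  $x\ge0$, and the linear terms are absorbed into $d$. We relax $x_0=0$ to
  $x_0\ge0$, put $d_0:=\sum_{i\ge1}|d_i|$, and apply (b). Replacing all $x_i$ by
  $(x_i-x_0)_+$ then restores $x_0=0$, and this increases neither the quadratic
  nor the linear term.

  In general, the dual of \eqref{scalar problem} is the minimization of
  \[
    \sum_e\frac{\zeta_e^2}{2c_e}+
    \sum_{i\ge1}\varphi_i^*\big(-d_i-(\mbox{div}\,\zeta)_i\big)
  \]
  over all edge flows $\zeta$. The conjugate $\varphi_i^*$ is again the support
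  or indicator function of an interval. So it is the linear cost, or the
  capacity constraint, of two additional opposite edges between $i$ and $0$, and
  (c) applies. The cost is strongly convex in $\zeta$, and the optimal flow
  satisfies $\mbox{div}\,\zeta=Hx$. Hence $x$ is recovered by (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm main} (i)]
  By scaling we assume $\|f\|=1$. We call a quantity moderate if it is bounded
  by a fixed power of $N$. The operators $K$, $G$, $G'$, $B$, and their inverses
  have moderate norms, and $N\le c\,M_x^2$. From $0\in\cK$ we have
  $\langle Ku_\varrho,u_\varrho\rangle\le\langle f,u_\varrho\rangle$. Hence all
  nodal values of $u_\varrho$ and $Bu_\varrho$ are bounded in modulus by a known
  moderate number $R$. The minimizer does not change when we cut off larger
  bounds at $\pm R$, or when we add such bounds. So we may assume that the
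  pattern is one of \eqref{patterns}, with moderate bounds. For subsets of the
  last two patterns we choose one of the last two. Then $\cK$ has moderate
  diameter, and $\sigma_\cK$ has a moderate Lipschitz constant.

  Consider one step $g\mapsto g^+$ for moderate $y$ and $g$. The splitting of
  $g$ needs at most $N_t$ spatial problems, which are linear or of the form
  \eqref{sweep}. As $\nu^{k+1}\mapsto\nu^k$ is non-expansive in $|\cdot|$, their
  errors add up at most linearly. The solutions of \eqref{mu step} and
  \eqref{nu step} are given by proximal maps, and so they depend on
  $(\mu,\nu,u)$ with a moderate Lipschitz constant. By (a) and Lemma
  \ref{Lemma scalar} we can therefore compute $g^+$ up to an error $\delta$,
  which is any prescribed negative power of $N$, in $N^{1+o(1)}$ operations. For
  the last two patterns in \eqref{patterns} only half-lines occur, and
  $N(\log N)^{{\mathcal{O}}(1)}$ operations suffice.

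  The functional $\cE$ has a moderate Lipschitz constant on sets of moderate
  size. By Lemma \ref{Lemma inner}, the computed iterates $g_j$, with $g_0=0$,
  thus satisfy
  \[
    \cE(g_{j+1})-\cE(g_*)\le(1-\theta)\,\big[\cE(g_j)-\cE(g_*)\big]+N^c\,\delta .
  \]
  For $\delta$ small enough they remain in a fixed set of moderate size, by
  induction and \eqref{strong convexity}. After ${\mathcal{O}}(J^2\log N)$ steps,
  \eqref{strong convexity} gives $\Pi y$ up to any prescribed negative power of
  $N$.

  By Lemma \ref{Lemma norms}, the matrix $K+\gamma G$ in \eqref{PR} is
  spectrally equivalent to $I+\gamma G$, to which (a) applies. Hence a
  preconditioned Richardson iteration solves this linear system to the same
  accuracy in $N(\log N)^{{\mathcal{O}}(1)}$ operations. By Lemma
  \ref{Lemma outer}, $y_*$ is moderate, and the errors of the single steps
  \eqref{PR} accumulate by at most a factor $c\,\varrho^{-1/2}$. We start with
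  $y=0$, perform ${\mathcal{O}}(\varrho^{-1/2}\log N)$ steps, and project once
  more to obtain \eqref{accuracy}. In total we need
  ${\mathcal{O}}(\varrho^{-1/2}\log^4N)$ steps $g\mapsto g^+$. Finally, we repeat
  each randomized solver ${\mathcal{O}}(\log N)$ times and keep the best result,
  so that all calls succeed with high probability.
\end{proof}

\section{Aligned bounds and linear programming}\label{Sec:LP}
For aligned bounds both constraints can be active at the same node. We now show
that such nodes can transport and add numbers. We start from a standard normal
form of (LP), see \cite{Itai,PW}.

\begin{lemma}\label{Lemma normal form}
  For an instance of {\rm(LP)} one can write down a solvable system of
  $q={\mathcal{O}}(m\log m)$ equations of the two types
  \begin{equation}\label{normal form}
    \xi_a+\xi_b=\xi_c,\qquad\xi_a=1,
  \end{equation}
  for unknowns in $[0,1]$, which include the entries of $y$. Repeated indices
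  are allowed. If values in $[0,1]$ satisfy these equations up to $\eta$, then
  $Ay\le b+m^{{\mathcal{O}}(1)}\eta$.
\end{lemma}

\begin{proof}
  Let $2^p$, $p={\mathcal{O}}(\log m)$, exceed the sum of the moduli of all
  entries of $A$ and $b$, and put $y_0:=1$. We introduce unknowns $\xi_{j,i}$
  for $2^{i-p}y_j$, $0\le i\le p$, by the equations
  $\xi_{j,i}+\xi_{j,i}=\xi_{j,i+1}$ and $\xi_{0,p}=1$. We multiply each row of
  $Ay\le b\,y_0$ by $2^{-p}$, move negative terms to the other side, and expand
  the coefficients in binary form. The row then compares two sums of unknowns
  $\xi_{j,i}$. We introduce unknowns for the partial sums, starting from a zero
  unknown defined by $\xi+\xi=\xi$, and one for the slack. For an exact solution
  all of them lie in $[0,1]$. If the equations hold up to $\eta$, backward
  induction gives $|\xi_{j,i}-2^{i-p}y_j|\le\eta$. Hence each row holds up to
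  $c\,2^pq\,\eta$.
\end{proof}

\noindent
Next we draw this system in the lattice $\Z^n\times\Z$. We call the last
coordinate the level, and edges in this direction vertical. A \emph{circuit} is
a subgraph of the lattice of maximal degree three, with two kinds of marked
vertices. A \emph{gate} has one edge from below, one horizontal edge, and one
edge upwards. A \emph{terminal} has degree one. The edges carry signals in
$[0,1]$. At a gate the upper signal is the sum of the other two, at a terminal
the signal is one, and at all other vertices the signals agree.

\begin{lemma}\label{Lemma circuit}
  Let $\ell^n\ge3q$. The system \eqref{normal form} is equivalent to a circuit
  in $[-1,3\ell]^n\times[0,20\ell+1]$, which is computed in
  ${\mathcal{O}}(\ell^{n+2})$ operations.
\end{lemma}

\begin{proof}
  We enumerate the positions $3\cdot\{0,\ldots,\ell-1\}^n$ such that consecutive
  ones are neighbors. Each occurrence of an unknown in an equation gets one
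  position, where the occurrences of the same unknown are consecutive. We join
  the latter by a horizontal path at level zero, and we start a vertical wire at
  each occupied position.

  Any permutation of the grid $\{0,\ldots,\ell-1\}^n$ is a product of
  $(2n-1)\ell$ rounds of disjoint transpositions of neighbors \cite{ACG}. The
  rounds are found within the stated effort, by edge colorings of regular
  bipartite multigraphs and by odd-even transposition sorting. We use four
  levels for each round. To exchange the wires at $P$ and $P+3e$ we choose a
  second coordinate direction $e'\perp e$. At the first level the wire at $P$
  moves to $P+e'$, and on to $P+3e+e'$. It rises to the third level, where it
  moves to $P+3e$. The other wire moves from $P+3e$ to $P$ at the second level.
  These paths are disjoint. All their vertices have distance at most one from
  $P$ or $P+3e$ in the spatial maximum norm, so they meet no other wire.

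  In this way we bring the occurrences in each equation to consecutive
  positions. For $\xi_a=1$ the wire ends in a terminal. For $\xi_a+\xi_b=\xi_c$
  the first wire runs horizontally into the second one, where it forms a gate.
  One level higher, the second wire is joined to the end of the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm main} (ii)]
  After a change of sign the pattern contains $\{u_+,z_+\}$. On the Kuhn
  triangulation, $L$ is the standard difference Laplacian. For $h_t=h_x^2$ and a
  node $P=(i,k)\in\Z^n\times\Z$ this gives
  \[
    h_t\,(Bu)_P=(2n+1)\,u_P-\sum_{P'\in\cN(P)}u_{P'},
  \]
  where $\cN(P)$ consists of $(i,k-1)$ and of the $2n$ spatial neighbors of $P$.

  Fix a smooth function $0\le\chi\le1$ which vanishes near $\partial\Omega$ and
  near $t=0$, and which is one on
  $Q_0:=[\frac14,\frac34]^n\times[\frac14,1]$. Its nodal vector satisfies
  $|(B\chi)_P|\le\beta$ with a constant $\beta>0$ independent of the mesh. We
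  choose $u_+=1$ and $z_+=\beta$. If the pattern contains lower bounds, we choose
  $u_-=0$ and $z_-=-7\beta$. For $u\in\cK$ we define the slacks
  \[
    x_P:=\frac{1-u_P}{\beta\,h_t}\ge0,\qquad r_P:=1-\frac{(Bu)_P}{\beta}\ge0 .
  \]
  At the nodes in $Q_0$ they satisfy
  \begin{equation}\label{slack identity}
    \sum_{P'\in\cN(P)}x_{P'}-(2n+1)\,x_P+r_P=1 .
  \end{equation}
  Let $\ell$ be minimal such that $\ell^n\ge3q$ and $\beta h_t\le1$, where
  $h_x:=1/(100\,\ell)$. Then $N=m^{1+2/n+o(1)}$.

  \smallskip\noindent\emph{Variable nodes.}
  We dilate the circuit of Lemma \ref{Lemma circuit} by the factor four, so that
  each edge becomes a path of four edges. Two vertices of the resulting graph
  $\Gamma$ which are lattice neighbors are always joined in $\Gamma$. All
  vertical edges lie over points of $4\Z^n$.

  To each vertical edge from $(a,l-1)$ to $(a,l)$ we assign a side, which is one
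  of the $2n$ signed spatial unit vectors $e$. If $(a,l)$ is a gate, $e$ is the
  direction of its horizontal edge. Otherwise we choose $e$ such that neither
  $(a+e,l-1)$ nor $(a+e,l)$ belongs to $\Gamma$. This is possible, since only
  one end of the edge can have horizontal edges, it has at most two, and
  $2n\ge4$. Note that $(a+e,l-1)\notin\Gamma$ also holds in the case of a gate.

  We call the following nodes \emph{variable}:
  \[
    (2a,2l)\;\;\mbox{for each vertex $(a,l)$},\qquad
    (2a+e,2l-1)\;\;\mbox{for each vertical edge as above}.
  \]
  We write $x(a,l)$ for the slack at $(2a,2l)$, and $x'$ for the slack at the
  node of the vertical edge under consideration. By the choice of $h_x$ we can
  translate the indices such that all variable nodes lie in $Q_0$, with a margin
  of three nodes.

  \smallskip\noindent\emph{Links.}
  A node $P$ is called a \emph{link} if $\cN(P)$ contains at least two variable
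  nodes. Its \emph{link equation} states that their slacks add up to one. All
  variable nodes have an even coordinate sum. So $\cN(P)$ contains no variable
  node if $P$ itself is variable.

  At an even time, a link has the form $(2a+e,2l)$. It can only involve
  $(2a,2l)$, $(2a+2e,2l)$, and $(2a+e,2l-1)$. At an odd time, distinct variable
  nodes have distance at least six. Hence a link at time $2l-1$ involves exactly
  one node $(2a+e,2l-1)$, together with $(2a,2l-2)$ or $(2a+2e,2l-2)$. The second
  possibility is excluded by the choice of the side. The complete list of link
  equations is therefore
  \begin{align*}
    &x(a,l)+x(a+e,l)=1
    &&\mbox{(horizontal edge, not at a gate)},\\
    &x(a,l-1)+x'=1
    &&\mbox{(vertical edge)},\\
    &x'+x(a,l)=1
    &&\mbox{(vertical edge, not below a gate)},\\
    &x'+x(a,l)+x(a+e,l)=1
    &&\mbox{(gate)}.
  \end{align*}
  Define the signal $\xi(a,l)$ as $1-x(a,l)$ if the coordinate sum of $a$ is
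  even, and as $x(a,l)$ otherwise. At a gate the link equations give
  \[
    \xi(a,l)=\xi(a,l-1)+\xi(a+e,l).
  \]
  Along all other edges they state that the signal is constant. At a terminal,
  $\xi=1$ means $x=0$. Hence the link equations, together with $x=0$ at the
  terminals, are equivalent to the equations of the circuit.

  \smallskip\noindent\emph{The target.}
  Let $\mathcal{Z}$ consist of the nodes of the terminals, and of all
  non-variable nodes in $\{P\}\cup\cN(P)$, where $P$ is any link. The affine
  function
  \[
    \Psi(u):=\sum_{P\;{\rm link}}r_P+\sum_{P\in\mathcal{Z}}x_P
    =:\Psi(0)-\langle f_0,u\rangle
  \]
  is non-negative on $\cK$. The vector $f_0$ is computed in ${\mathcal{O}}(N)$
  operations, and $\|f_0\|\le N^c$.

  A solution of \eqref{normal form} defines values $\widehat x_P\in[0,1]$ at the
  variable nodes which satisfy all link and terminal equations. We put
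  $\widehat x_P:=0$ elsewhere, and $\widehat u:=\chi-\beta h_t\widehat x$. The
  sum of $\widehat x$ over $\cN(P)$ is one at a link, and at any other node it
  has at most one non-zero term. Thus $0\le\widehat u\le1$ and
  $-7\beta\le B\widehat u\le\beta$. This shows $\widehat u\in\cK$, and
  $\Psi(\widehat u)=0$.

  Now we choose $f:=\Lambda f_0$ with $\Lambda>0$. Up to a constant, the
  functional in \eqref{discrete problem} is
  $\frac12\langle Ku,u\rangle+\Lambda\Psi(u)$. A comparison with $\widehat u$
  gives, for all $\varrho\in[0,1]$,
  \[
    \Lambda\,\Psi(u_\varrho)\le\frac12\,\langle K\widehat u,\widehat u\rangle
    \le c\,\|\widehat u\|_G^2\le c\,h_t^{-1}\le c\,N .
  \]
  By \eqref{slack identity}, the slacks of $u_\varrho$ satisfy each link and
  terminal equation up to $7\,\Psi(u_\varrho)$. Each variable node occurs in a
  link equation, so its slack lies in $[0,1+7\,\Psi(u_\varrho)]$.

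  We read off each unknown as the signal at one of its positions at level zero,
  and we project it onto $[0,1]$. Every equation in \eqref{normal form} is a
  signed sum of ${\mathcal{O}}(N)$ link and terminal equations. Hence it holds
  up to $c\,N^2/\Lambda$. If $u_\varrho$ is replaced by an approximation which
  satisfies \eqref{accuracy}, this error increases by at most
  $\Lambda N^{c-C}$. We first choose $\Lambda$ as a sufficiently large power of
  $N$, and then $C$, both depending only on $C'$. By Lemma
  \ref{Lemma normal form} we obtain a solution of (LP). The total effort is
  $N^{\alpha+o(1)}=m^{\alpha(1+2/n)+o(1)}$.
\end{proof}

\begin{remark}
  This proof only uses that $K$ is positive definite and bounded by a power of
  $N$. Hence Theorem \ref{Thm main} (ii) remains true for the classical
  regularization $\frac12\varrho\,\|Bu\|^2$.
\end{remark}

\section{Conclusions}\label{Sec:Conclusions}
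We have classified constant box constraints for the state-based control of the
heat equation, discretized by the implicit Euler scheme with mass lumping on
non-obtuse meshes. In terms of the heating problem, a source which cannot cool
can be combined with a maximal temperature, at almost linear cost for fixed
$\varrho$. A maximal power together with a maximal temperature, however, allows
to encode general linear programs. In three space dimensions, any solver for the
latter problem with polynomial accuracy and a complexity exponent below $6/5$
would give a subquadratic algorithm for (LP).

We did not prove that the factor $\varrho^{-1/2}$ can be removed for the pattern
$\{u_+,z_-\}$, and so we do not claim almost linear complexity for
$\varrho=h_x^2$. We also make no claim on the practical performance of the
method, since the flow algorithms in Lemma \ref{Lemma scalar} involve large
constants. But the convergence rates in Lemmas \ref{Lemma inner} and
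\ref{Lemma outer} do not rely on these algorithms, and other solvers can be used
for the scalar subproblems.

\end{document}
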